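\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newenvironment{pf}{\par\smallskip\noindent{\sc Proof. }}{\hfill$\Box$\par\smallskip}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}

\title{\LARGE\bf A short proof of the butterfly criterion for Preisach operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vasquez-Beltran, Jayawardhana and Peletier showed that a Preisach operator has a butterfly loop, that is, a hysteresis loop of zero signed area, if its weighting function changes sign across a decreasing curve and has divergent partial moments. We give a short proof in which the amplitude of the input is fixed and its bias is varied. The proof needs no divergence, only some weight in each of two wedges of the Preisach plane, and it gives a butterfly loop at every sufficiently large amplitude. We also recover their multi-loop criterion, together with its converse.
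\end{abstract}

\section{Introduction}

A hysteretic system driven by a periodic input follows one curve of the input-output plane while the input rises and another while it falls. In the most familiar case the two curves bound a single loop. In other cases, such as the strain of a piezoelectric material under an electric field, they cross and form two wings of opposite orientation. The result is known as a butterfly loop.

Several models account for this shape. Drin\v{c}i\'c, Tan and Bernstein \cite{DTB} relate butterfly loops to single loops by a transformation of the output. Duhem operators with butterfly loops are constructed in \cite{Duhem}, and the self-crossings of a memristor model are classified in \cite{Lipan} through the zeros of the difference between its two branches.

For the Preisach operator \cite{Preisach,Mayergoyz}, the basic existence result was announced in \cite{CDC} and proved by Vasquez-Beltran, Jayawardhana and Peletier in \cite[Proposition 3.2]{VJP}. It states that there is a loop of zero signed area if the weighting function has opposite signs on the two sides of a decreasing curve and its first-order partial moments diverge. Their proof is the only earlier one that we know. It starts from a triangle of switching relays, distinguishes three cases according to which sign dominates there, and \emph{enlarges} the triangle on the weaker side. The divergence of the moments guarantees that the added area eventually makes up the deficit.

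In this work we \emph{translate} the triangle instead. When it slides along the diagonal of the Preisach plane, it passes from a position entirely on the negative side to one entirely on the positive side, so the signed area vanishes on the way. The two sides never have to be compared, and the three cases and the limits at infinity disappear. The moment conditions are replaced by the weaker requirement that two wedges carry some weight. We also check that the orbit of zero area does not collapse to a single arc. This is part of the definition of a butterfly loop, but it is not verified in \cite{VJP}.

Two of our ingredients are known. Firstly, the formulas for the vertical chords and the area of a Preisach loop are classical \cite{Mayergoyz} and also appear in \cite{VJP}. We derive them below in a few lines. Secondly, the idea of applying the intermediate value theorem to the signed area comes from \cite{VJP}. Our contributions are the sliding argument and the proof that the loop does not collapse.

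Section \ref{sec:prelim} collects the definitions. Section \ref{sec:butterfly} proves the butterfly criterion, Section \ref{sec:multi} treats multi-loop operators, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

{\bf Notation.} The Preisach plane is $P:=\{(\alpha,\beta)\in\R^2\mid\alpha>\beta\}$, drawn with $\alpha$ horizontal and $\beta$ vertical. For $a>b$ we write
\[
\Delta(a,b):=\{(\alpha,\beta)\mid b<\beta<\alpha<a\}.
\]

\subsection{Hysteresis loops and butterfly loops}

We use the notions of \cite{VJP}. A \emph{periodic input with range $[b,a]$} is an absolutely continuous $T$-periodic function $u:\R_+\to\R$ that, once per period, rises monotonically from $b$ to $a$ and falls monotonically back to $b$. If the output $y$ is $T$-periodic from some time $t_p$ on, its \emph{orbit} is $\{(u(t),y(t))\mid t\ge t_p\}$. The \emph{signed area} of the orbit is
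\begin{equation}\label{eq:defarea}
\A:=\frac12\int_{t_p}^{t_p+T}(u\dot y-y\dot u)\dd t .
\end{equation}

\begin{definition}
An orbit is a \emph{hysteresis loop} if it has exactly two points above some input value. An operator is a \emph{butterfly hysteresis operator} if it has a hysteresis loop with $\A=0$. \hfill$\triangle$
\end{definition}

\subsection{The relay and Preisach operators}

For $(\alpha,\beta)\in P$, the relay $\mathcal R_{\alpha,\beta}(u)$ takes the state $+1$ when $u>\alpha$, takes the state $-1$ when $u<\beta$, and otherwise keeps its state. The Preisach operator $\mathcal P$ with weighting function $\mu$ has the output
\begin{equation}\label{eq:preisach}
y(t)=\iint_P\mu(\alpha,\beta)\,\big(\mathcal R_{\alpha,\beta}(u)\big)(t)\dd\alpha\dd\beta .
\end{equation}
The initial states may be any measurable function of $(\alpha,\beta)$, which includes those given by the interfaces of \cite{VJP}. We assume that $\mu$ is integrable, so that \eqref{eq:preisach} is defined.\footnote{Integrability on bounded sets is enough for everything below if one discards the constant contribution of the relays that do not switch along the orbit.} We say that a subset of $P$ \emph{carries weight} if $\mu$ is not almost everywhere zero on it. From now on we omit $\mathrm d\alpha\dd\beta$.

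\section{Preisach Butterfly Operator}\label{sec:butterfly}

We begin with the gap between the two branches of an orbit.

\begin{lemma}\label{lem:gap}
For a periodic input with range $[b,a]$, the output of $\mathcal P$ is periodic for $t\ge T$. The ascending and descending branches of the orbit are the graphs of continuous functions $y_\uparrow,y_\downarrow$ on $[b,a]$, and
\begin{align}
g(v)&:=y_\downarrow(v)-y_\uparrow(v)=2\iint_{(v,a)\times(b,v)}\mu,\label{eq:gap}\\
\A&=\int_b^a g(v)\dd v=2\iint_{\Delta(a,b)}(\alpha-\beta)\,\mu.\label{eq:area}
\end{align}
In particular, the orbit is a hysteresis loop if and only if $g\not\equiv0$.
\end{lemma}

\begin{pf}
A relay outside $\Delta:=\Delta(a,b)$ can switch in at most one direction, so it is constant for $t\ge T$. The relays in $\Delta$ are all $-1$ at a minimum of $u$ and all $+1$ at a maximum. At input level $v$, those in state $+1$ are therefore the ones with $\alpha<v$ on the way up, and the ones with $\beta\le v$ on the way down. Hence, for a constant $C$,
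\[
y_\uparrow(v)=C+2\!\!\iint\limits_{\Delta\cap\{\alpha<v\}}\!\!\mu,\qquad
y_\downarrow(v)=C+2\!\!\iint\limits_{\Delta\cap\{\beta\le v\}}\!\!\mu,
\]
which gives \eqref{eq:gap}. Both functions are absolutely continuous, and integration by parts in \eqref{eq:defarea} yields $\A=-\oint y\dd u=\int_b^a g$. The point $(\alpha,\beta)\in\Delta$ contributes to $g(v)$ when $\beta<v<\alpha$, so Fubini's theorem gives \eqref{eq:area}.
\end{pf}

As in \cite{VJP}, $\mu$ is \emph{two-sided} if a simple curve $B$ divides $P$ into two sides, with $\mu\ge0$ on one side $B_+$ and $\mu\le0$ on the other side $B_-$. The boundary $B$ is \emph{decreasing} if none of its points exceeds another in both coordinates. Changing the sign of $\mu$ only changes the sign of $y$, so we take $B_+$ to be the upper right side.

Such a boundary starts at a point $(c,c)$ of the diagonal and has zero area. Its sides are open and have the following property.\footnote{In rotated coordinates, a decreasing curve is the graph $\alpha+\beta=m(\alpha-\beta)$ of a $1$-Lipschitz function $m$, whose domain is all of $(0,\infty)$ because the curve divides $P$. Then $2c=m(0^+)$, and the two sides are given by the sign of $\alpha+\beta-m(\alpha-\beta)$. This expression increases strictly when $\alpha$ and $\beta$ both do.}
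\begin{itemize}
\item[(Q)] A point of $P$ strictly above and to the right of a point of $\overline{B_+}$ lies in $B_+$. A point of $P$ strictly below and to the left of a point of $\overline{B_-}$ lies in $B_-$.
\end{itemize}
Applying (Q) at $(c,c)$ we obtain the two wedges
\[
W_+:=P\cap\{\beta>c\}\subset B_+,\quad W_-:=P\cap\{\alpha<c\}\subset B_-.
\]
The next lemma serves only to exclude a collapsed orbit.

\begin{lemma}\label{lem:open}
Let $\mu$ be two-sided with decreasing boundary. If $\Delta(a,b)$ carries weight, then every periodic input with range $[b,a]$ produces a hysteresis loop.
\end{lemma}

\begin{pf}
For $b\le w<v\le a$, cancelling the common part of two rectangles in \eqref{eq:gap} gives
\begin{equation}\label{eq:diff}
g(v)-g(w)=2\iint_{R_+}\mu-2\iint_{R_-}\mu,
\end{equation}
where $R_+:=(v,a)\times(w,v)$ and $R_-:=(w,v)\times(b,w)$. Take a point $x\in\Delta(a,b)\setminus B$ all of whose neighborhoods carry weight. If $x\in B_+$, move from $x$ slightly to the left and then down, until first meeting $B$ or the edge $\beta=b$, and call the endpoint $(v,w)$. Then $x\in R_+\subset B_+$ by (Q), while $R_-$ lies in $B_-$ or is empty. So \eqref{eq:diff} is positive and $g\not\equiv0$. If $x\in B_-$, move slightly up and then right, to $B$ or the edge $\alpha=a$, and exchange the roles of $R_+$ and $R_-$.
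\end{pf}

We can now prove the main result.

\begin{proposition}\label{prop:main}
Let $\mu$ be two-sided with decreasing boundary, and let both $W_+$ and $W_-$ carry weight. Then $\mathcal P$ is a butterfly hysteresis operator. More precisely, for every sufficiently large $r$ there is a bias $s\in(c-r,c+r)$ such that every periodic input with range $[s-r,s+r]$ produces a hysteresis loop with $\A=0$.
\end{proposition}

\begin{pf}
Take any $r$ so large that $\Delta(c+r,c)$ and $\Delta(c,c-r)$ both carry weight, and put $\Delta_s:=\Delta(s+r,s-r)$. By \eqref{eq:area}, the signed area at bias $s$ is
\[
\A(s)=2\iint_{\Delta_s}(\alpha-\beta)\,\mu ,
\]
which is continuous in $s$ by dominated convergence. For $|s-c|\le r$ the triangle $\Delta_s$ contains one of the two triangles above, so it carries weight. Since $\Delta_{c-r}\subset W_-$ and $\Delta_{c+r}\subset W_+$, we have
\[
\A(c-r)<0<\A(c+r).
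\]
Thus $\A(s)=0$ for some $s$ in between, and the corresponding orbit is a hysteresis loop by Lemma \ref{lem:open}.
\end{pf}

If $\mu\neq0$ almost everywhere near $(c,c)$, this proof applies to every amplitude $r>0$.

The hypothesis printed in \cite{VJP} is that the partial moments $\int_\rho^\infty\mu\beta\dd\beta$ and $\int_{-\infty}^\rho\mu\alpha\dd\alpha$ are infinite for all values of the other variable. Inside $P$ these ranges of integration are bounded, and the proof given there relies on divergence in the unbounded directions, namely
\begin{equation}\label{eq:moments}
\int_\rho^\infty\mu\,\alpha\dd\alpha=\infty,\qquad
\int_{-\infty}^\rho\mu\,\beta\dd\beta=\infty .
\end{equation}
The following statement covers both forms.

\begin{corollary}\label{cor:moments}
(\cite[Proposition 3.2]{VJP}) Let $\mu$ be two-sided with decreasing boundary. If $\mu$ has an infinite first-order partial moment on every horizontal and every vertical line of $P$, then $\mathcal P$ is a butterfly hysteresis operator.
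\end{corollary}

\begin{pf}
The wedge $W_+$ is a union of horizontal lines of $P$, and $W_-$ is a union of vertical ones. If either carried no weight, all moments would vanish on almost all of its lines. So Proposition \ref{prop:main} applies.
\end{pf}

This completes the proof of the butterfly criterion.\footnote{It holds for all initial states of the relays. Under \eqref{eq:moments} one may also prescribe $u(0)=u_0$, by sliding across $u_0$ in place of $c$. Indeed, $\mu>0$ at some point with $\beta<u_0$, so by (Q) we have $\mu\ge0$ on $P\cap\{\beta>u_0\}$ outside a bounded set. By \eqref{eq:area}, \eqref{eq:moments} and Tonelli's theorem, the area for the range $[u_0,u_0+r]$ is positive for all large $r$. Likewise it is negative for $[u_0-r,u_0]$. The proof of Proposition \ref{prop:main} then gives a range containing $u_0$, and the input can be started there.} The symmetric case \cite[Proposition 3.3]{VJP} follows from the same two lemmas. We express antisymmetry by the reflection in $B$, and we exclude $\mu=0$, which has no hysteresis loop.

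\begin{proposition}
Let $\mu$ be two-sided with boundary $\alpha+\beta=2c$, and not almost everywhere zero. If $\mu(2c-\beta,2c-\alpha)=-\mu(\alpha,\beta)$ almost everywhere, then $\mathcal P$ is a butterfly hysteresis operator.
\end{proposition}

\begin{pf}
The reflection preserves $\alpha-\beta$ and $\Delta(c+r,c-r)$, so \eqref{eq:area} vanishes for this triangle. For large $r$ the triangle carries weight, and Lemma \ref{lem:open} applies.
\end{pf}

\begin{example}
Fix $k\ge1$. On $\Delta(1,-1)$ let $\mu=k$ where $\alpha+\beta>0$ and $\mu=-1$ where $\alpha+\beta\le0$, and let $\mu=0$ elsewhere. For $k=1$ this is the weighting function of \cite[Example 3.4]{VJP}. All its moments are finite, and for $k>1$ it is not antisymmetric, but Proposition \ref{prop:main} applies with $c=0$. For $0<r\le\frac12$ and $-r\le s\le0$, formula \eqref{eq:area} gives
\[
\A(s)=\tfrac43\big((k+1)(s+r)^3-2r^3\big).
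\]
The butterfly loop therefore occurs at $s=r\big(\frac{2}{k+1}\big)^{1/3}-r$.
\end{example}

We close this section with two remarks. Firstly, the collapse excluded by Lemma \ref{lem:open} does occur for general weighting functions. For $\mu=\alpha\beta(\alpha^2-\beta^2)$ on $\Delta(1,-1)$ and the range $[-1,1]$, formula \eqref{eq:gap} gives $g\equiv0$, although $\mu$ is nonzero almost everywhere in the triangle.

Secondly, the assumption on the wedges cannot be weakened to asking that $B_+$ and $B_-$ carry weight. Let $\mu=1$ on $\Delta(1,0)$, $\mu=-\frac1{25}$ on the square $(1,2)\times(-3,-2)$, and $\mu=0$ elsewhere. This function is two-sided with boundary $\alpha+\beta=0$. A triangle $\Delta(a,b)$ that meets the square contains $\Delta(1,0)$, so it has $\A\ge2(\frac16-\frac4{25})>0$. On any other triangle $\mu\ge0$, so $\A=0$ forces $g\equiv0$. Hence there is no butterfly loop.

\section{Preisach Multi-loop Operator}\label{sec:multi}

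Lemma \ref{lem:gap} also yields the results of \cite{VJP} on self-intersections. In this section $\mu$ need not be two-sided.

\begin{definition}
A \emph{crossover point} of a hysteresis loop is a point common to its two branches. An operator is a \emph{multi-loop hysteresis operator} if, for one of its hysteresis loops, the set of crossover points has a connected component on which the input takes neither of its extreme values. \hfill$\triangle$
\end{definition}

By \eqref{eq:gap}, a point of a loop with input value $v$ is a crossover point exactly when $\mu$ has zero integral over $(v,a)\times(b,v)$. This is \cite[Lemma 4.3]{VJP}. The ``if'' part of the next statement is \cite[Proposition 4.6]{VJP}, and the proof is a condensed form of the one given there.

\begin{proposition}\label{prop:multi}
The operator $\mathcal P$ is a multi-loop hysteresis operator if and only if there are $b<v_-<v_0<v_+<a$ such that the integral of $\mu$ over $(v,a)\times(b,v)$ is zero for $v=v_0$ and nonzero for $v=v_-$ and $v=v_+$.
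\end{proposition}

\begin{pf}
The crossover points form the graph of the continuous function $y_\uparrow$ over the zero set of $g$, which contains $a$ and $b$. Their components thus correspond to the maximal intervals, possibly single points, on which $g=0$. Such an interval misses both $a$ and $b$ exactly when $g$ is nonzero somewhere on each side of it. In that case the orbit is a hysteresis loop by Lemma \ref{lem:gap}.
\end{pf}

For a butterfly loop, $g$ is continuous, has zero integral and is not identically zero, so it takes both signs. The loops of Proposition \ref{prop:main} therefore have wings of both orientations, and they satisfy the condition of Proposition \ref{prop:multi}.

\section{Conclusion}\label{sec:concl}

For a two-sided weighting function with decreasing boundary and some weight in both wedges, a butterfly loop is obtained by adjusting the bias of any periodic input of sufficiently large amplitude. This proves the butterfly criterion of \cite{VJP} and shows that it does not depend on the rate of decay of the weighting function. The same formula for the gap between the branches gives the symmetric case and the multi-loop criterion.

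\end{document}
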